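\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}

\title{Conformal Coverage under Markovian Data:\\ A Short Proof with One Ghost Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zheng and Proutiere that split Conformal Prediction, calibrated on $n$ steps of a Markov chain with mixing time $\tmix$, has a coverage gap of order at most $\sqrt{\tmix\ln(n)/n}$. We give a short, self-contained proof. It compares the rank of each observation with that of a single independent draw from the stationary distribution, and then counts. It needs no concentration inequality, no reordering of the trajectory and no stationary start, and it does not distinguish between a model trained on the same trajectory and one trained independently. It also yields more than the theorem asks: the gap is at most $36\,\tmix\ln(n)/n$ for every $n\ge2$, every initial distribution and every training set size.
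\end{abstract}

\section{Introduction}

Conformal Prediction (CP) turns a fitted model into a prediction set with a prescribed coverage level \citep{vovk}. In its split version, the model defines a score, and a candidate response is accepted if its score does not rank too high among $n$ calibration scores. For exchangeable data, the analysis is a counting argument. All $n+1$ observations have the same chance of receiving a low rank, and the number of low ranks is fixed.

Data collected along a trajectory are usually not exchangeable. \citet{zp} studied the case where they form a Markov chain with an arbitrary initial distribution. Their main theorem (Theorem 4.1 in their paper) bounds the resulting coverage gap by $\mathcal{O}(\sqrt{\tmix\ln(n)/n})$, whether or not the chain is restarted after training. Their proof replaces counting by concentration of empirical quantiles. We ask two questions. {\it (a) Can the counting argument be run directly on a non-stationary chain? (b) Does training on the same trajectory require an argument of its own?}

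\medskip\noindent\textbf{Contributions.}\\
1. We prove the main theorem of \citet{zp} from one elementary lemma. Draw an extra point, the \emph{ghost}, from the stationary distribution, independently of the data. The lemma says that each observation, except the first few, has nearly the same rank distribution as the ghost. These observations thus have nearly the same rank distribution as one another, and counting finishes the proof. The training set is just part of the past, so it needs no separate treatment.

\smallskip\noindent
2. The proof gives an explicit gap of order $\tmix\ln(n)/n$, with no transient terms and no condition on the training set size. This is the rate that \citet{bp} established for stationary data. The proof also covers geometrically ergodic chains with infinite mixing time.

\section{Related Work}

The proof of \citet{zp} builds on \citet{oliveira}. It applies the concentration inequality of \citet{paulin} to place the empirical quantile between two population quantiles, separates training from calibration using $\beta$-mixing coefficients, and optimizes two free parameters. We use none of its intermediate results.

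The closest work, and the simplest route to such guarantees that we know of, is that of \citet{bp}. For a stationary $\beta$-mixing sequence and a pretrained score without memory, they bound the loss of coverage by $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$. They also treat overcoverage, trained scores and scores with memory. We borrow two ideas from them: deleting a few scores moves a rank only a little, and one can then average over positions. Their way of comparing a position with the test position is the \emph{switch coefficient}. It is the total variation distance between two subvectors of the data, defined by cases, one of which is rearranged so that the given position comes last. Their bound on this coefficient by $\beta(\tau)$ uses stationarity, because blocks have been moved in time. To reach the theorem of Zheng and Proutiere this way, one needs the switch construction, its extension to trained scores, and a reduction to a stationary start. Our proof dispenses with all three, because it replaces one observation and moves nothing. The only cost of the start of the trajectory is that the first few terms of a sum are bounded by $1$.

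The principle behind this replacement is that an observation acts as a fresh stationary draw once a window around it is removed. We take it from \citet{wingit}, who use it to estimate the missing mass of a Markov chain, and we prove the version we need. \citet{lwo} also leave out a window, in order to adapt the jackknife to time series. In a different direction, \citet{zhai} obtain slower rates for split CP on stationary processes that need not be mixing.

\section{Preliminaries}

This section describes the data model and the method, both as in \citet{zp}.

\subsection{Markovian data}

The observations $Z_t=(X_t,Y_t)$ take values in a Borel set $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}$ of a Euclidean space. They evolve according to a Markov kernel $P$ with stationary distribution $\pi$. The training set is $\Dtr=(Z_{1-N},\dots,Z_0)$, the calibration set is $(Z_1,\dots,Z_n)$, and the test point is $Z_{n+1}$. For convenience, we let the chain run on after time $n+1$.

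\medskip\noindent\textbf{Mixing time.} For an integer $r\ge1$, define
\[
h_r(z)=\|P^r(z,\cdot)-\pi\|_{TV},\qquad d(r)=\sup_z h_r(z),\qquad b(r)=\sup_{t>r}\EE[h_r(Z_t)].
\]
Clearly $b(r)\le d(r)$. The mixing time is $\tmix=\inf\{r\ge1: d(r)\le 1/4\}$.

\medskip\noindent\textbf{Geometric ergodicity.} The chain is geometrically ergodic with rate $\rho\in(0,1)$ if $h_r(z)\le Q(z)\rho^r$ for all $z$ and all $r\ge1$, where $Q:\mathcal{Z}\to[0,\infty]$ is $\pi$-integrable.

\subsection{Split Conformal Prediction}

The score $s(z)=s(\Dtr,z)$ is a real-valued measurable function of the training set and of $z$. Write $S_t=s(Z_t)$. For $\alpha\in(0,1)$, let $k=\lceil(n+1)(1-\alpha)\rceil$, and let $\hat q$ be the $k$-th smallest of $S_1,\dots,S_n,+\infty$. The prediction set and its coverage are
\[
C_n(x)=\{y: s((x,y))\le\hat q\},\qquad p=\PP[Y_{n+1}\in C_n(X_{n+1})].
\]

Any upper bound on $p$ must restrict ties, since a constant score gives $p=1$.

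\begin{assumption}\label{ass}
For almost every training set, the distribution of $s(Z)$ under $Z\sim\pi$ has no atoms.
\end{assumption}

This is implicit in \citet{zp}, whose proof takes each population quantile to be exceeded with exactly its nominal probability. We use it only for the upper bound on $p$, and we quantify the effect of atoms in Appendix~\ref{app:ties}. The assumption allows ties along the trajectory, such as those of a lazy chain.

\subsection{Notation}

We write $m=n+1$, $[m]=\{1,\dots,m\}$, $\mu(f)=\int f\,d\mu$ and $\|\mu-\mu'\|_{TV}=\sup_E|\mu(E)-\mu'(E)|$. Recall that $|\mu(f)-\mu'(f)|\le c\,\|\mu-\mu'\|_{TV}$ when $f$ takes values in an interval of length $c$.

\section{Split CP for Markov Chains}

We first state our bounds, and then check that they contain the theorem of Zheng and Proutiere. The proofs are in Appendix~\ref{app}.

\subsection{Marginal coverage}

The \emph{coverage gap} is the smallest $\gamma\ge0$ such that
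\[
1-\alpha-\gamma\ \le\ p\ \le\ 1-\alpha+\gamma+\frac1n .
\]
In particular, $\gamma\le|p-(1-\alpha)|\le1$. There are two scenarios.

\smallskip\noindent{\it 1. With restart.} The chain $(Z_t)_{t\ge1}$ starts from $Z_1\sim\nu$ and is independent of $\Dtr$.

\smallskip\noindent{\it 2. Without restart.} The sequence $(Z_t)_{t\ge1-N}$ is one trajectory, started from $Z_{1-N}\sim\nu$.

\smallskip\noindent In both, the distribution $\nu$ is arbitrary, and the following Markov property holds for every $t\ge1$:
\begin{equation}\label{eq:markov}
\text{given $\mathcal{F}_t=\sigma(\Dtr,Z_1,\dots,Z_t)$, the sequence $(Z_{t+a})_{a\ge0}$ is a chain with kernel $P$ started at $Z_t$.}
\end{equation}
The next proposition uses nothing else about the two scenarios.

\begin{proposition}\label{prop}
(With or without restart) Under Assumption~\ref{ass}, for all integers $n,r\ge1$,
\[
|p-(1-\alpha)|\ \le\ \frac{6r}{n+1}+6\,b(r).
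\]
The lower bound on $p$ holds without Assumption~\ref{ass}.
\end{proposition}

Taking $r$ logarithmic in $n$ gives the main result.

\begin{theorem}\label{thm}
(With or without restart) Let $n\ge2$, let $N$ and $\nu$ be arbitrary, and suppose that Assumption~\ref{ass} holds.\\
(1. Finite mixing time) If $\tmix<\infty$, then
\begin{equation}\label{eq:main}
\gamma\le 36\,\tmix\frac{\ln(n)}{n},\qquad\text{and hence}\qquad \gamma\le6\sqrt{\tmix\frac{\ln(n)}{n}} .
\end{equation}
(2. Geometric ergodicity) If the chain is geometrically ergodic with rate $\rho$ and $\nu(Q)<\infty$, then
\begin{equation}\label{eq:geo}
\gamma\le\frac{6}{n+1}\left(\frac{\ln(n+1)}{\ln(1/\rho)}+1+\pi(Q)+\nu(Q)\right).
\end{equation}
The corresponding lower bounds on $p$ hold without Assumption~\ref{ass}.
\end{theorem}

\subsection{The theorem of Zheng and Proutiere}

Let $\delta_1(a)=\|\nu P^a-\pi\|_{TV}$. Theorem 4.1 of \citet{zp} asserts that, with restart,
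\[
\gamma=\mathcal{O}\left(\sqrt{\tmix\frac{\ln(n)}{n}}+\delta_1(n+1)+\frac1n\sum_{a=1}^n\delta_1(a)\right).
\]
For geometrically ergodic chains, it further asserts that $\gamma=\mathcal{O}(\sqrt{\tmix\ln(n)/n})$ in both scenarios. Without restart, it requires $N$ to be sufficiently large and at least $\log^2(n)$.

Each of these claims follows from \eqref{eq:main}, which needs neither the terms in $\delta_1$ nor the condition on $N$. When $\tmix=\infty$, as for a Gaussian autoregression with a nonzero coefficient, the claims are vacuous, while \eqref{eq:geo} still gives a gap of order $\ln(n)/n$.

\section{Conclusion}

The counting proof of conformal coverage carries over to Markovian data. In place of exchangeability, it is enough that almost all observations rank like one common ghost sample, and this follows directly from the Markov property and mixing. The argument concerns marginal coverage only. It does not control the fluctuations of $\hat q$, which \citet{zp} study separately in order to bound the size of the prediction set.

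\appendix
\section{Proofs}\label{app}

\subsection{Notation}

Fix $r\ge1$ and write $b=b(r)$. The ghost is a point $Z_\star\sim\pi$ independent of all the data, and its score is $S_\star=s(Z_\star)$. The strict and weak ranks of a real number $x$ are
\[
R^{<}(x)=\#\{j\in[m]:S_j<x\},\qquad R^{\le}(x)=\#\{j\in[m]:S_j\le x\}.
\]
The test score exceeds $\hat q$ exactly when at least $k$ scores lie strictly below it. Hence $p=\PP[R^<(S_m)<k]$.

\subsection{Proof of Proposition~\ref{prop} and Theorem~\ref{thm}}

We proceed in three steps: comparison with the ghost, counting, and the choice of $r$.

\medskip\noindent\textbf{Comparison with the ghost}

\begin{lemma}\label{lem}
Let $2r<i\le m$, let $R$ be $R^<$ or $R^\le$, and let $(S,S')$ be $(S_i,S_\star)$ or $(S_\star,S_i)$. For every integer $\ell$,
\[
\PP[R(S)<\ell]\ \le\ \PP[R(S')<\ell+2r]+3b .
\]
\end{lemma}

\begin{proof}
Write $U\approx U'$ when the laws of $U$ and $U'$ are within $b$ in total variation. Let $B_\star$ be a trajectory of the chain started from $\pi$, independent of the data and the ghost. For $t>r$ and any $\mathcal{F}_t$-measurable $V$,
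\begin{equation}\label{eq:forget}
\big(V,(Z_j)_{j\ge t+r}\big)\approx(V,B_\star).
\end{equation}
Indeed, by \eqref{eq:markov}, given $\mathcal{F}_t$ the two trajectories have the same kernel, and their initial laws are $P^r(Z_t,\cdot)$ and $\pi$. The conditional probabilities of any event thus differ by at most $h_r(Z_t)$, whose mean is at most $b$.

Set $A=(\Dtr,Z_1,\dots,Z_{i-r})$ and $B=(Z_j)_{j\ge i+r}$. Then
\begin{equation}\label{eq:swap}
(A,Z_i,B)\approx(A,Z_i,B_\star)\approx(A,Z_\star,B_\star)\approx(A,Z_\star,B).
\end{equation}
The first step is \eqref{eq:forget} with $t=i$ and $V=(A,Z_i)$. The second is \eqref{eq:forget} with $t=i-r$ and $V=A$, keeping only the first state of each trajectory. The third is \eqref{eq:forget} with $t=i$ and $V=A$. In the last two steps we append an independent variable to both sides, which does not change the distance.

Let $R_i$ be the count $R$ restricted to the indices $j\in[m]$ with $|j-i|\ge r$, so that $R_i\le R\le R_i+2r$. Since $A$ contains $\Dtr$, the quantity $R_i(s(z))$ is a fixed measurable function of $(A,z,B)$. By \eqref{eq:swap},
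\[
\PP[R(S)<\ell]\le\PP[R_i(S)<\ell]\le\PP[R_i(S')<\ell]+3b\le\PP[R(S')<\ell+2r]+3b.\qedhere
\]
\end{proof}

\noindent\textbf{Counting}

\begin{proof}[Proof of Proposition~\ref{prop}]
We may assume $m>2r$, since otherwise the bound exceeds $1$. For $2r<i\le m$, apply Lemma~\ref{lem} at position $m$ and then at position $i$:
\begin{align}
p&\ \ge\ \PP[R^<(S_\star)<k-2r]-3b\ \ge\ \PP[R^<(S_i)<k-4r]-6b,\label{eq:low}\\
p&\ \le\ \PP[R^<(S_\star)<k+2r]+3b\ \le\ \PP[R^\le(S_i)<k+4r]+6b.\label{eq:up}
\end{align}
The last inequality also uses $R^<(S_\star)=R^\le(S_\star)$ almost surely. This is the only use of Assumption~\ref{ass}.

The $j$-th smallest of the $m$ scores has $R^<<j\le R^\le$. So at least $k-4r$ indices $i\in[m]$ satisfy $R^<(S_i)<k-4r$, and at most $k+4r-1$ satisfy $R^\le(S_i)<k+4r$. Sum \eqref{eq:low} and \eqref{eq:up} over $2r<i\le m$. Each of the $2r$ omitted indices costs at most $1$, so
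\[
k-6r-6mb\ \le\ mp\ \le\ k-1+6r+6mb .
\]
Since $k-1<m(1-\alpha)\le k$, dividing by $m$ proves the proposition.
\end{proof}

\noindent\textbf{Choice of $r$}

\begin{proof}[Proof of Theorem~\ref{thm}]
(1) We recall why $2d$ is submultiplicative, a standard fact (see Chapter 4 of \citealp{lp}). By the invariance of $\pi$,
\[
P^{a+c}(z,E)-\pi(E)=\int\big(P^c(y,E)-\pi(E)\big)\big(P^a(z,dy)-\pi(dy)\big),
\]
and the integrand lies in $[-d(c),d(c)]$. Hence $d(a+c)\le2d(a)d(c)$, and so $2d(j\,\tmix)\le2^{-j}$ for $j\ge1$.

Take $r=\tmix\lfloor\log_2m\rfloor$. Then $b(r)\le d(r)\le1/m$. Since $1\le\log_2m\le3\ln(n)$ for $n\ge2$, Proposition~\ref{prop} gives
\[
\gamma\le\frac{6(\tmix\log_2m+1)}{m}\le36\,\tmix\frac{\ln(n)}{n}.
\]
The second bound in \eqref{eq:main} follows because $\gamma\le1$ implies $\gamma\le\sqrt\gamma$. This completes the proof of the theorem of Zheng and Proutiere.

\smallskip
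(2) For $t>r$, in either scenario, $Z_t$ has law $\nu P^a$ for some $a\ge r$. Since $0\le h_r\le1$,
\[
\EE[h_r(Z_t)]\le\pi(h_r)+\|\nu P^a-\pi\|_{TV}\le\pi(h_r)+\nu(h_a)\le\big(\pi(Q)+\nu(Q)\big)\rho^r .
\]
Take $r=\lceil\ln(m)/\ln(1/\rho)\rceil$, so that $\rho^r\le1/m$, and apply Proposition~\ref{prop}.
\end{proof}

\subsection{Scores with atoms}\label{app:ties}

Without Assumption~\ref{ass}, the right-hand side of \eqref{eq:up} gains the term $\PP[R^<(S_\star)<k+2r\le R^\le(S_\star)]$. On this event, $S_\star$ equals the $(k+2r)$-th smallest of $S_1,\dots,S_m$, a value determined by the data. Suppose that, for almost every training set, each atom of the law of $s(Z)$ under $Z\sim\pi$ has mass at most $\theta$. Conditioning on the data then bounds the extra term by $\theta$. Therefore the upper bounds on $p$ in Proposition~\ref{prop} and Theorem~\ref{thm} hold with $\theta$ added, and the lower bounds are unchanged.

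\end{document}
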